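# Bounded transit times yield the coexistence criterion for rock–paper–scissors metacommunities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreiber and Killingback modelled the rock–paper–scissors game in finitely many heterogeneous patches, with positive payoffs and with dispersal connecting all patches. They showed that the three strategies coexist if the product of three invasion rates is larger than the product of three exclusion rates, and that a heteroclinic cycle on the boundary attracts if it is smaller. Their proof rests on an ergodic theory of permanence for structured populations. I give a short, self-contained proof of both statements, in which all payoffs and death rates may vary in space. Beyond calculus and basic facts about differential equations, it uses only the Perron–Frobenius theorem. While one strategy is rare, the metacommunity spends all but a bounded time near single-strategy equilibria. Near each of these, a suitably weighted mean of the logarithmic abundances changes at the same rate, and the sign of that rate decides the outcome. I also derive the critical dispersal threshold when dispersal is balanced and the two products are not identically equal. An example shows that there may be no threshold without balance.

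**Author's Summary:** A rock–paper–scissors metacommunity that is close to losing a strategy alternates between long periods, in which one strategy fills the landscape, and much shorter transitions. Adding up the gains and losses over the long periods is enough to prove the known criterion for coexistence.

**Keywords:** rock–paper–scissors game, metacommunity, permanence, heteroclinic cycle, Perron–Frobenius theorem

## Introduction

Cyclic dominance occurs among the mating strategies of lizards (Sinervo and Lively, 1996) and among strains of bacteria (Kerr et al., 2002). It does not guarantee coexistence. A well-mixed community may approach a heteroclinic cycle, with each type falling in turn to ever lower frequencies (May and Leonard, 1975). Whether this happens depends on how quickly winners invade compared with how quickly losers decline (Hofbauer and Sigmund, 1998).

Schreiber and Killingback (2013) extended this comparison to patchy landscapes, where the rates become dominant eigenvalues of matrices. Their criterion shows that strategies can coexist regionally even when no isolated patch supports them. The mathematical difficulty is that the growth rate of a rare strategy depends on its distribution over the patches, which changes with the resident community. They dealt with this through the general permanence theory of Hofbauer and Schreiber (2010).

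Here I prove their criterion without following that distribution. Near an equilibrium, a fixed eigenvector accounts for it up to a bounded error. Between equilibria it can be ignored, because the transition takes a bounded time. The result is a single estimate from which both coexistence and extinction follow.

## Model and Methods

### Evolutionary games in space

There are $n$ patches, indexed by $r$ and $s$, and three strategies, indexed modulo 3. Strategy $i$ beats $i-1$ and loses to $i+1$. Write $x_i^r$ for its frequency in patch $r$, and put $x_i=(x_i^1,\dots,x_i^n)^T$ and $\|x_i\|=\max_r x_i^r$. Its payoff in patch $r$, and the mean payoff there, are

$$f_i^r=a^r+b_i^r x_{i-1}^r-c_i^r x_{i+1}^r,\qquad \bar f^r=\sum_i x_i^rf_i^r .$$

A fraction $d_{sr}$ of the offspring born in patch $s$ go to patch $r$, where they compete for sites vacated at rate $m^r$. The model of Schreiber and Killingback is

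$$\dot x_i^r=m^r\Big(\frac1{N^r}\sum_s d_{sr}f_i^sx_i^s-x_i^r\Big),\qquad N^r=\sum_s d_{sr}\bar f^s. \tag{1}$$

**Standing assumptions.** The matrix $D=(d_{sr})$ is stochastic and irreducible. For all $i$ and $r$, $m^r>0$, $0<c_i^r<a^r$ and $b_i^r\ge0$. For each $i$, some $b_i^r$ is positive.

These are slightly weaker than the original assumptions, in which $D$ is primitive and every $b_i^r$ is positive.

The state space is the compact set $X=\{x\ge0:\sum_i x_i^r=1\text{ for all }r\}$. On it, all $f_i^r$ and $N^r$ are positive. Equation (1) can be written as

$$\dot x_i=M_i(x)x_i,\qquad M_i(x)_{rs}=m^r\big(d_{sr}f_i^s/N^r-\delta_{rs}\big). \tag{2}$$

The matrices $M_i(x)$ are smooth in $x$, irreducible, and non-negative off the diagonal. The equation preserves non-negativity and the constraints $\sum_i x_i^r=1$, so solutions starting in $X$ remain there for all $t\ge0$.

Let $e_j$ be the equilibrium at which strategy $j$ fills every patch. Let $X_0$ be the set of states with $x_i=0$ for some $i$. The model is *permanent* if there is $\rho>0$ such that every solution starting in $X\setminus X_0$ satisfies $x_i^r(t)\ge\rho$ for all $i,r$ and all large $t$.

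### Analytical methods

Write $s(M)$ for the largest real part of an eigenvalue of $M$. I use the Perron–Frobenius theorem in the following form: *if $M$ is irreducible and non-negative off the diagonal, then $s(M)$ is an algebraically simple eigenvalue with strictly positive left and right eigenvectors.* If the left eigenvector $u$ has sum one, then $s(M)=uM\mathbf 1$. Thus $s(M)$ is an average, with positive weights, of the row sums of $M$.

Put $\lambda_{ij}=s(M_i(e_j))$. Row $r$ of $M_i(e_j)$ has sum

$$m^r\,\frac{\sum_s d_{sr}\,\big(f_i^s(e_j)-a^s\big)}{\sum_s d_{sr}a^s}. \tag{3}$$

For $j=i,\ i-1,\ i+1$, the difference $f_i^s(e_j)-a^s$ equals $0,\ b_i^s,\ -c_i^s$ respectively. Hence

$$\lambda_{ii}=0,\qquad \mathcal I_i:=\lambda_{i,i-1}>0,\qquad \mathcal E_i:=-\lambda_{i,i+1}>0 .$$

For $j\neq i$, the matrix $M_i(e_j)$ is the linearization of the equation for $x_i$ at $e_j$. So $\mathcal I_i$ and $\mathcal E_i$ are the *invasion rate* and *exclusion rate* of Schreiber and Killingback.

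Define positive weights

$$w_i=\frac{\mathcal I_{i+1}\mathcal I_{i+2}+\mathcal E_{i+1}\mathcal I_{i+2}+\mathcal E_{i+1}\mathcal E_{i+2}}{Z},$$

where $Z>0$ is chosen to make their sum one. The mixed terms cancel in $w_i\mathcal I_i-w_{i+1}\mathcal E_{i+1}$. Therefore, for every $j$,

$$\sum_i w_i\lambda_{ij}=w_{j+1}\mathcal I_{j+1}-w_{j+2}\mathcal E_{j+2}=\frac{\prod_i\mathcal I_i-\prod_i\mathcal E_i}{Z}=:\Lambda. \tag{4}$$

The proof shows that $\Lambda$ is the approximate growth rate, close to $X_0$, of

$$V(x)=\sum_i w_i\log\|x_i\| .$$

## Results

### Local coexistence

For a single patch, $\mathcal I_i=mb_i/a$ and $\mathcal E_i=mc_i/a$. Theorem 1 below then reduces to the classical comparison of $\prod_i b_i$ with $\prod_i c_i$. The proof does not use this special case.

### Metacommunity coexistence

**Analytical results.** On the face $F_i=\{x\in X:x_{i+1}=0\}$, strategy $i$ meets only the strategy that it beats.

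**Proposition 1.** *Under the standing assumptions, every solution in $F_i$ other than $e_{i-1}$ and $e_i$ converges to $e_i$ as $t\to\infty$. If it lies in $F_i$ for all real $t$, it also converges to $e_{i-1}$ as $t\to-\infty$. At least one such connecting orbit exists.*

The *heteroclinic cycle* $\Gamma$ is the union of the three equilibria and all these connecting orbits. The main theorem of Schreiber and Killingback says when it repels and when it attracts.

**Theorem 1.** *Let the standing assumptions hold.*

*(a) If $\prod_i\mathcal I_i>\prod_i\mathcal E_i$, then (1) is permanent.*

*(b) If $\prod_i\mathcal I_i<\prod_i\mathcal E_i$, then $X_0$ has a neighbourhood $W$ in $X$ such that $\operatorname{dist}(x(t),\Gamma)\to0$ as $t\to\infty$, uniformly over $x(0)\in W$. If $x(0)\in W\setminus X_0$, then each of $e_1,e_2,e_3$ is a limit point of the solution, and $V(x(t))/t\to\Lambda<0$.*

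Proposition 1 is proved in Appendix A and Theorem 1 in Appendix B. A remark there shows that (a) survives small perturbations of the model.

Suppose for the moment that $m^r=m$ and $a^r=a$. As $D$ tends to the identity matrix $I$, continuity of eigenvalues gives $\mathcal I_i\to(m/a)\max_r b_i^r$ and $\mathcal E_i\to(m/a)\min_r c_i^r$. If instead $d_{sr}$ does not depend on $s$, all the row sums (3) agree, so the rates are $m/a$ times the spatial means of $b_i^r$ and $c_i^r$. This recovers the original permanence conditions for sufficiently weak mixing and for nearly complete mixing. They are, respectively,

$$\prod_i\max_r b_i^r>\prod_i\min_r c_i^r
\qquad\text{and}\qquad
\prod_i\sum_r b_i^r>\prod_i\sum_r c_i^r .$$

Dispersal is *unconditional* if $D=(1-d)I+dP$, where $0<d\le1$ and $P=(p_{sr})$ is a fixed irreducible stochastic matrix. Call it *balanced* if

$$\sum_s p_{sr}a^s=a^r\quad\text{for all }r. \tag{5}$$

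This holds when $a^r$ is constant and $P$ is doubly stochastic, as in the simulations of Schreiber and Killingback.

**Theorem 2.** *Let the standing assumptions hold, and let dispersal be unconditional and balanced. Then $\Delta(d)=\prod_i\mathcal I_i-\prod_i\mathcal E_i$ is non-increasing in $d$. Unless $\Delta$ vanishes identically, there is $d^*\in[0,1]$ such that Theorem 1(a) applies for $0<d<d^*$ and Theorem 1(b) applies for $d^*<d\le1$.*

The proof is in Appendix C. Theorem 2 is narrower than the threshold statement in the main text of the original paper, which does not mention (5). The following example shows that the unrestricted statement is false.

**A numerical example.** Place three patches in a row, with $p_{12}=p_{32}=1$ and $p_{21}=p_{23}=1/2$. Take $m^r=a^r=15$, $c_i^r=8$ and $(b_i^1,b_i^2,b_i^3)=(1,21,1)$ for every $i$. By (3), $\mathcal E_i=8$ for all $d$. The invasion rates behave as follows.

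- As $d\to0$, $\mathcal I_i\to21>8$.
- At $d=1/2$, the columns of $D$, scaled to have sum one, are $(\frac23,\frac13,0)$, $(\frac13,\frac13,\frac13)$ and $(0,\frac13,\frac23)$. Every row sum of $M_i(e_{i-1})$ is $23/3$, so $\mathcal I_i=23/3<8$.
- At $d=1$, the matrix $M_i(e_{i-1})+15I$ has rows $(0,36,0)$, $(8,0,8)$ and $(0,36,0)$. The positive vector $(3,2,3)^T$ is an eigenvector with eigenvalue $24$, so $\mathcal I_i=9>8$.

By Theorem 1 and continuity, this metacommunity is permanent for $d$ near $0$ and for $d$ near $1$, but its heteroclinic cycle attracts at $d=1/2$.

## Discussion

Earlier routes to the criterion pass through general theories of permanence. The theorem of Hofbauer and Schreiber (2010) obtains growth rates from the invariant bundles of Ruelle (1979) and averages them over invariant measures. It then uses the ergodic theorem, the minimax theorem, and a characterization of permanence by Morse decompositions. Roth et al. (2017) developed a discrete-time counterpart.

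The closest later treatment that I know is by Patel and Schreiber (2018). They add the distribution of each population to the state space and apply average Lyapunov functions on Morse sets. To identify the growth rates, they use a proposition of Hofbauer and Schreiber that depends on Ruelle's theorem. All these theories allow far more complicated boundary dynamics than occur in (1).

The proof given here needs no invariant bundles, invariant measures, Morse decompositions or enlarged state space, and it invokes no persistence theorem. It estimates $V$ along the solution itself, over a time step whose length is the same for all states near $X_0$. Each half of the criterion then follows by iteration. The lemma behind the estimate also yields the heteroclinic cycle.

The ingredients are classical. The function $e^V$ is an average Lyapunov function in the spirit of Hofbauer (1981) and Hutson (1984). Choosing its weights from the eigenvalues around a cycle is standard (Hofbauer and Sigmund, 1998). So is splitting an orbit into stays near saddles and transitions between them (May and Leonard, 1975; Krupa and Melbourne, 1995). Positive eigenvectors are routinely used to measure growth near a boundary equilibrium (see Smith and Thieme, 2011), and following the patch of lowest frequency is a form of the maximum principle. The contribution here is to combine these through a bound on the transit time that also holds off the boundary. The monotonicity in Theorem 2 is the reduction principle of Karlin (1982). Appendix C writes out its proof by convexity, an idea due to Altenberg (2012) that builds on Kingman (1961) and Cohen (1981).

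My comparisons with Schreiber and Killingback refer to the main text of their arXiv version. I have not seen its appendices, which may place further hypotheses on the threshold result. In that text the displayed linearization has the denominator used in (3), while the definition of the matrix $\Psi$ has the indices of $d_{sr}$ interchanged. I have followed the linearization. The two readings agree for symmetric dispersal.

## Appendix A. Transitions take a bounded time

There are constants $K>0$ and $\theta\in(0,1]$ such that, along any solution in $X$ and for all $i$, $r$ and $\tau\ge0$,

$$e^{-K\tau}\|x_i(t)\|\le\|x_i(t+\tau)\|\le e^{K\tau}\|x_i(t)\|, \tag{A1}$$

$$x_i^r(t+1)\ge\theta\|x_i(t)\|. \tag{A2}$$

The first holds because the matrices $M_i$ are bounded on $X$. For the second, put $L=\beta D^T-(\max_r m^r)I$, with $\beta>0$ so small that $M_i(x)\ge L$ entrywise on $X$. Since $D$ is irreducible, $e^{\tau L}$ has positive entries for $\tau>0$. Variation of constants in $\dot x_i\ge Lx_i$ gives $x_i(t+1)\ge e^Lx_i(t)$, and (A2) follows.

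For $0<h<1$, let $U_j(h)=\{x\in X:x_j^r\ge1-h\text{ for all }r\}$. These neighbourhoods shrink to $e_j$ as $h\to0$.

**Lemma 1.** *For each $h\in(0,1)$ there are $\eta,\ell>0$ with the following property. Suppose that, for some $i$, a solution in $X$ satisfies $\|x_{i+1}(t)\|\le\eta$ on a time interval $J$, bounded or not. Then $J$ splits into three consecutive intervals, possibly empty, such that the solution is in $U_{i-1}(h)$ during the first, the second has length at most $\ell$, and the solution is in $U_i(h)$ during the third.*

*Proof.* Let $\mu=\min_r x_i^r$. Let $q^s=x_i^sf_i^s/\bar f^s$ be the share of strategy $i$ among the offspring born in patch $s$. Equation (1) reads

$$\dot x_i^r=\frac{m^r}{N^r}\sum_s d_{sr}\bar f^s\,(q^s-x_i^r).$$

Suppose first that $x_{i+1}=0$ and $0<\mu<1$. Then $f_i^s\ge a^s>f_{i-1}^s$ in every patch, so either $q^s>x_i^s$ or $q^s=x_i^s=1$. In both cases $q^s>\mu$. Thus $\dot x_i^r>0$ in any patch with $x_i^r=\mu$.

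Put $\sigma=\theta h/2$. By the previous paragraph, the continuous function $\max\{\dot x_i^r,\|x_{i+1}\|\}$ of the state is positive on the compact set $\{x\in X:x_i^r=\mu\in[\sigma,1-\sigma]\}$. Choose $\eta\in(0,h/2]$ smaller than its minimum there, for all $i$ and $r$. Then

$$\dot x_i^r>\eta\quad\text{whenever }\ \|x_{i+1}\|\le\eta\ \text{ and }\ x_i^r=\mu\in[\sigma,1-\sigma]. \tag{A3}$$

Along a solution, the right derivative of $\mu$ equals $\dot x_i^r$ for one of the minimizing patches. On $J$ it therefore exceeds $\eta$ whenever $\sigma\le\mu\le1-\sigma$. It follows that the parts of $J$ on which

$$\mu<\sigma,\qquad \sigma\le\mu<1-\sigma,\qquad \mu\ge1-\sigma$$

are consecutive intervals, and that the second has length at most $1/\eta$. During the third, the solution is in $U_i(h)$.

If $t$ and $t+1$ both belong to the first interval, (A2) gives $\|x_i(t)\|\le\sigma/\theta=h/2$. Since also $\|x_{i+1}(t)\|\le h/2$, we get $x(t)\in U_{i-1}(h)$. Move the rest of the first interval, which has length at most one, into the second. This proves the lemma with $\ell=1+1/\eta$. ∎

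*Proof of Proposition 1.* The face $F_i$ is forward invariant by (A1). Let $x(0)\in F_i\setminus\{e_{i-1},e_i\}$. For every small $h$, this point lies in neither $U_{i-1}(h)$ nor $U_i(h)$, so time $0$ belongs to the middle interval of Lemma 1. Hence $x(t)\in U_i(h)$ for $t>\ell$. If the solution lies in $F_i$ for all real times, then also $x(t)\in U_{i-1}(h)$ for $t<-\ell$. This gives both limits.

The images of $F_i$ under the flow at times $t\ge0$ are nested compact connected sets containing $e_{i-1}$ and $e_i$. Their intersection is connected, so it contains a third point. The solution through that point lies in $F_i$ for all real times. ∎

## Appendix B. The coexistence criterion

By (A1), a solution starting outside $X_0$ stays outside it. Along such a solution write $V(t)=V(x(t))$. Because the weights sum to one and $\|x_i\|\le1$, the function $V(t)$ has Lipschitz constant $K$, and

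$$\min_k\log\|x_k\|\le V\le w_i\log\|x_i\|\quad\text{for each }i. \tag{B1}$$

**Lemma 2.** *For each $\varepsilon>0$ there are $T>0$ and $V^*\in\mathbb R$ such that, along every solution in $X\setminus X_0$,*

$$V(t)\le V^*\quad\Longrightarrow\quad|V(t+T)-V(t)-\Lambda T|\le2\varepsilon T .$$

*Proof.* Let $u_{ij}$ be the positive left eigenvector of $M_i(e_j)$ for $\lambda_{ij}$, with sum one. By continuity there is $h\in(0,1)$ such that, entrywise and for all $i,j$,

$$(\lambda_{ij}-\varepsilon)u_{ij}\le u_{ij}M_i(x)\le(\lambda_{ij}+\varepsilon)u_{ij}\quad\text{for }x\in U_j(h). \tag{B2}$$

Multiplying by $x_i$ shows that, in $U_j(h)$, the time derivative of $\log(u_{ij}x_i)$ is within $\varepsilon$ of $\lambda_{ij}$. Also $e^{-B}\|x_i\|\le u_{ij}x_i\le\|x_i\|$, where $e^{-B}$ is the smallest entry of the nine eigenvectors. So if the solution stays in $U_j(h)$ from time $t_1$ to time $t_1+\tau$, then

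$$\Big|\log\frac{\|x_i(t_1+\tau)\|}{\|x_i(t_1)\|}-\lambda_{ij}\tau\Big|\le\varepsilon\tau+B. \tag{B3}$$

Average over $i$ with the weights $w_i$. By (4), the change in $V$ during the stay is within $\varepsilon\tau+B$ of $\Lambda\tau$, whatever the value of $j$.

Take $\eta$ and $\ell$ from Lemma 1, and set

$$T=\frac{2B+(K+|\Lambda|)\ell}{\varepsilon},\qquad V^*=\log\eta-KT .$$

If $V(t)\le V^*$, then (B1) and (A1) show that some strategy has norm at most $\eta$ throughout $[t,t+T]$. By Lemma 1, this interval consists of at most two stays and a transition of length at most $\ell$. Adding their contributions gives

$$|V(t+T)-V(t)-\Lambda T|\le\varepsilon T+2B+(K+|\Lambda|)\ell=2\varepsilon T.\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 2 with $\varepsilon=|\Lambda|/4$.

(a) Here $\Lambda>0$. Use Lemma 2 when $V(t)\le V^*$ and the Lipschitz bound otherwise. For every $t\ge0$, this gives

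$$V(t+T)\ge\min\{V(t)+\Lambda T/2,\ V^*-KT\}.$$

Iterating from $t\in[0,T]$ shows that $V(t)\ge V^*-KT$ for all large $t$. By (B1) and (A2), the model is permanent with

$$\rho=\theta\min_i e^{(V^*-KT)/w_i}.$$

(b) Here $\Lambda<0$. Let $W=\{x\in X:\prod_i\|x_i\|^{w_i}<e^{V^*}\}$, which is a neighbourhood of $X_0$. If $x(0)\in W\setminus X_0$, induction gives

$$V(kT)\le V^*-k|\Lambda|T/2\qquad(k=0,1,2,\dots).$$

By the Lipschitz bound and (B1), $\min_i\|x_i(t)\|\to0$ uniformly over $x(0)\in W$.

To see that the convergence is to $\Gamma$, let $y=\lim_k x^{(k)}(t_k)$, where the solutions $x^{(k)}$ start in $W$ and $t_k\to\infty$. Then $y\in X_0$. For each $\tau>0$, any limit point of $x^{(k)}(t_k-\tau)$ flows to $y$ in time $\tau$. So the solution through $y$ lies in $X$ for all real times, and by (A1) it lies in a single face. Proposition 1 gives $y\in\Gamma$. As $X$ is compact, this proves uniform convergence to $\Gamma$.

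Now fix $x(0)\in W\setminus X_0$. Since $V(t)\to-\infty$, Lemma 2 applies at all large times for every choice of $\varepsilon$. Hence $V(t)/t\to\Lambda$.

Finally, suppose that some $e_{i+1}$ is not a limit point of this solution. The limit set is a closed invariant subset of $\Gamma$, so it contains no orbit leading to or from $e_{i+1}$. It therefore lies in $F_i$, and $x_{i+1}(t)\to0$. Choose $h$ so that (B2) holds with some $\varepsilon<\min_k\mathcal I_k$. By Lemma 1, the solution eventually remains in a single $U_j(h)$. Then (B3) forces $\|x_{j+1}(t)\|\to\infty$, which is impossible. ∎

**Remark (robustness).** Once the constants are chosen, the proof of (a) uses the equation only through (A1), (A2), (A3) and (B2). Each can be arranged with room to spare: enlarge $K$, halve $\beta$ and subtract $I$ from $L$, and choose $h$ for $\varepsilon/2$. Inequality (A3) is already strict on a compact set. All four then hold for any continuous matrices $\tilde M_i(x)$ that are non-negative off the diagonal and uniformly close enough to $M_i(x)$. So, under the hypothesis of (a), all such perturbed systems that preserve $X$ are permanent with a common $\rho$.

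## Appendix C. The dispersal threshold

*Proof of Theorem 2.* Fix $i$ and $j$, and write $f^r=f_i^r(e_j)$. By (5), $N^r(e_j)=a^r$ for every $d$. Hence $M_i(e_j)=G+dQ$, where $G$ is diagonal and independent of $d$, and

$$Q_{rs}=\frac{m^r}{a^r}(p_{sr}-\delta_{rs})f^s .$$

Again by (5), the positive vector $z$ with entries $z^r=a^r/f^r$ satisfies $Qz=0$.

Let $0<d<d'\le1$ and $\alpha=d/d'$. Let $y$ be a positive right eigenvector of $G+dQ$ for $\lambda=s(G+dQ)$, and put $\xi^r=(y^r)^\alpha(z^r)^{1-\alpha}$. The inequality of arithmetic and geometric means gives

$$\frac{\xi^s}{\xi^r}\le\alpha\frac{y^s}{y^r}+(1-\alpha)\frac{z^s}{z^r},$$

with equality when $s=r$. Multiplying by $Q_{rs}$ and summing over $s$ yields $(Q\xi)^r/\xi^r\le\alpha(Qy)^r/y^r$. Therefore $(G+d'Q)\xi\le\lambda\xi$. Multiplying by the positive left eigenvector of $G+d'Q$ gives $s(G+d'Q)\le\lambda$.

Thus each $\mathcal I_i$ is non-increasing in $d$ and each $\mathcal E_i$ is non-decreasing. All are positive, so $\Delta$ is non-increasing. It is also real analytic, because the eigenvalues $\lambda_{ij}$ are simple. If it had two zeros, it would vanish between them and hence identically. Otherwise it has at most one zero, and

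$$d^*=\sup\big(\{0\}\cup\{d\in(0,1]:\Delta(d)>0\}\big)$$

has the stated properties. ∎
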